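\documentclass[10pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}
\usepackage[paper=a4paper,margin=1.3in]{geometry}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\p}[1]{\mathbb{P}\left( #1 \right)}
\newcommand{\scal}[2]{\left\langle #1, #2 \right\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\vspace{-3em}Volume thresholds for random polytopes\\ and the number of vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many uniform random points are needed, in the worst case, for their convex hull to fill half of an $n$-dimensional polytope with $m$ vertices. For $m\le n^{3/2}$ the answer is $(m/n)^{n/2}$, up to a factor $e^{O(n)}$. For $m=n^a$, we prove that $n^{(\frac{a-1}{2a-1}+o(1))n}$ points suffice, and that this exponent is optimal for $a=\frac32,2,\frac52,\ldots$ We also find the asymptotics for superpolynomial $m$. In particular, polytopes with $m$ vertices can require $(cn)^{n/2}$ points, as the Euclidean ball does, if and only if $\log m$ is at least of order $\log^2 n$. The upper bounds hold for every convex body in which some $m$ points span half of the volume.
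\end{abstract}

\section{Introduction}

Let $K$ be a convex body in $\R^n$ and let $K_N$ be the convex hull of $N$ independent uniform points of $K$. Writing $|\cdot|$ for volume, we set
\[
N(K)=\min\{N:\ \E|K_N|\ge \tfrac12|K|\}.
\]
Our question is how this number depends on the geometry of $K$ when $n$ is large.

Dyer, F\"uredi and McDiarmid \cite{DFM} found that it equals $(2.139\ldots+o(1))^n$ for the cube. For the Euclidean ball it is $n^{(1+o(1))n/2}$, by Pivovarov \cite{Piv}, and by Groemer's theorem \cite{Gr} no body needs more points than the ball. Chakraborti, Tkocz and Vritsiou \cite{CTV} proposed to look for the best bounds valid across a whole family of bodies or measures. They proved an exponential lower bound in the symmetric case (see \cite{BGP1} for the general one). That bound involves the isotropic constant, which Klartag and Lehec \cite{KL} have since shown to be bounded. Thus always
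\[
e^{cn}\le N(K)\le n^{(1+o(1))n/2}.
\]
By the work of Brazitikos, Giannopoulos and Pafis \cite{BGP2} and of Pafis \cite{Paf}, $\log N(K)$ is the mean of the Cram\'er transform of $K$, up to $O(n)$. Estimating this mean over a given family is a separate problem.

We consider the family of $n$-dimensional polytopes with at most $m$ vertices, and denote by $N(n,m)$ the largest value of $N(K)$ on it. This quantity compares random points with well chosen ones: if $m$ suitable points span a body, how many random points may be needed to span half of it?

The closest earlier result is due to Frieze, Pegden and Tkocz \cite{FPT}. They showed that exponentially many points suffice for a simplex, and deduced the same for simplicial polytopes with exponentially many facets. Their decomposition into simplices, combined with the upper bound theorem, gives
\begin{equation}\label{eq:old}
N(n,m)\le (Cm/n)^{n/2}.
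\end{equation}
Once $m\ge n^2$, this is no better than the bound valid for all convex bodies. We are not aware of any earlier improvement in that range.

We shall show that \eqref{eq:old} is sharp up to $m=n^{3/2}$, after which the behaviour changes. For instance,
\[
N(n,n^{3/2})=n^{(\frac14+o(1))n},\qquad N(n,n^{2})=n^{(\frac13+o(1))n},\qquad N(n,n^{3})=n^{(\frac25+o(1))n}.
\]
The threshold of the ball is reached, up to an exponential factor, with quasi-polynomially many vertices. The main work lies in the upper bound.

\section{Results}

Throughout, $C,c,\ldots$ are positive universal constants whose values may change, and logarithms are natural. For $m>n\ge2$ we put
\[
\Delta(n,m)=\frac{(\frac12\log n)^2}{\frac12\log n+\log\frac mn}=\frac{\log^2n}{2\log(m^2/n)}.
\]
The first theorem gives numbers of points which are always enough. Part (a) is essentially \eqref{eq:old}, and part (b) is our main result.

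\begin{theorem}\label{thm:upper}
Let $K$ be a convex body in $\R^n$ which contains a polytope with at most $m$ vertices and volume at least $|K|/2$. Let $\omega\ge2$ and $\varepsilon\in(0,1)$. Then
\[
\frac{\E|K_N|}{|K|}\ge1-\frac1\omega
\]
in each of the following cases:
\begin{enumerate}[(a)]
\item $N\ge (C\omega)^{2n}\,(m/n)^{n/2}$;
\item $N\ge (C\omega)^{2n}\,n^{n/2}\,e^{-(1-\varepsilon)n\Delta(n,m)}$ and $n\ge n_0(\varepsilon)$.
\end{enumerate}
Here $n_0(\varepsilon)$ depends only on $\varepsilon$.
\end{theorem}

The second theorem supplies the examples. They are $\ell_1$-sums of polytopes approximating Euclidean balls of dimension at most $d$.

\begin{theorem}\label{thm:lower}
For all integers $2\le d\le n$ and $m\ge 2n$ there is an origin-symmetric $n$-dimensional polytope $K$ with at most $m$ vertices such that, for every $\omega\ge2$,
\[
N\le (C\omega)^{-2n}\min\Big\{n^{(d-1)/2},\frac mn\Big\}^{n/d}
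\qquad\text{implies}\qquad
\frac{\E|K_N|}{|K|}\le\frac1\omega .
\]
\end{theorem}

The two theorems meet in the following ranges.

\begin{corollary}\label{cor}
\begin{enumerate}[(i)]
\item If $n<m\le n^{3/2}$, then $(cm/n)^{n/2}\le N(n,m)\le(Cm/n)^{n/2}$.
\item If $m=n^{a+o(1)}$ with $a\in\{\frac32,2,\frac52,3,\ldots\}$ fixed and $n\to\infty$, then
\[
N(n,m)=n^{\left(\frac{a-1}{2a-1}+o(1)\right)n}.
\]
\item If $n\to\infty$ and $\log m/\log n\to\infty$, then
\[
\frac1n\log N(n,m)=\frac12\log n-(1+o(1))\frac{\log^2n}{4\log m}+O(1).
\]
\end{enumerate}
\end{corollary}

Since $N(n,m)$ is monotone in $m$, three transitions follow for sequences $m=m(n)$. We have $N(n,m)=e^{O(n)}$ if and only if $m=O(n)$. We have $N(n,m)=n^{(1/2-o(1))n}$ if and only if $\log m/\log n\to\infty$. Finally, $N(n,m)\ge n^{n/2}e^{-O(n)}$ if and only if $\log m=\Omega(\log^2 n)$. For $a>3/2$ with $2a$ not an integer, we do not determine the exponent (see Remark \ref{rem:gap}).

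\section{Depth and the Cram\'er transform}

Let $X$ be uniform on $K$. For $x$ in the interior of $K$, let $q(x)$ be the infimum of $\p{X\in H}$ over closed half-spaces $H\ni x$, and set
\[
\Lambda_K^\star(x)=\sup_\theta\big\{\scal\theta x-\log\E e^{\scal\theta X}\big\},\qquad T(K)=\E\Lambda_K^\star(X)\ge0 .
\]
We recall some standard facts on exponential families (see e.g.\ \cite{BE}). The function $\Lambda^\star=\Lambda_K^\star$ is smooth and strictly convex in the interior of $K$. For $\theta=\nabla\Lambda^\star(x)$, the probability measure $\nu_x$ on $K$ with density $|K|^{-1}e^{\Lambda^\star(x)+\scal{\theta}{y-x}}$ has barycentre $x$ and covariance $\Sigma_x=(\nabla^2\Lambda^\star(x))^{-1}$. With $h$ denoting differential entropy,
\begin{equation}\label{eq:maxent}
\Lambda^\star(x)=\log|K|-\max\{h(Y):\ Y\in K\text{ a.s.},\ \E Y=x\}.
\end{equation}
By Fradelizi \cite{Fr}, a log-concave density is at most $e^n$ times its value at the barycentre. For $\nu_x$ this reads
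\begin{equation}\label{eq:fr}
\scal{\nabla\Lambda^\star(x)}{y-x}\le n,\qquad y\in K.
\end{equation}
Every half-space containing $x$ has $\nu_x$-measure at least $1/e$ (Gr\"unbaum's inequality, see \cite{LV}). Together with \eqref{eq:fr} and Chernoff's bound, this gives
\begin{equation}\label{eq:q}
e^{-\Lambda^\star(x)-n-1}\le q(x)\le e^{-\Lambda^\star(x)}.
\end{equation}

The next lemma reduces both theorems to estimates of $T(K)$. Its first part is a variant of results in \cite{Paf}.

\begin{lemma}\label{lm:window}
Let $\omega\ge2$. The ratio $\E|K_N|/|K|$ is at most $1/\omega$ if $N\le(C\omega)^{-2n}e^{T(K)}$, and at least $1-1/\omega$ if $N\ge(C\omega)^{2n}e^{T(K)}$. Moreover, if $P\subset K$ is a convex body with $|P|\ge|K|/2$, then $T(K)\le T(P)+4n$.
\end{lemma}

\begin{proof}
Let $F(t)=\p{\Lambda^\star(X)\le t}$, $s>0$ and $\lambda=e^{-s}$. By \eqref{eq:maxent}, $\Lambda^\star(\lambda x+(1-\lambda)y)\le\Lambda^\star(x)+ns$ for $y\in K$. The Brunn--Minkowski inequality therefore gives
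\begin{equation}\label{eq:F}
F(t+ns)\ge F(t)^{e^{-s}}.
\end{equation}
Put $t_K=\min\{t:F(t)\ge\frac12\}$. By \eqref{eq:F}, $1-F(t_K+ns)\le e^{-s}$ and $F(t_K-ns)\le2^{-e^s}\le e^{-s}$. Hence $|T(K)-t_K|\le n$, and each of the inequalities
\[
e^{\Lambda^\star(x)}\ge(2e\omega)^{-n}e^{T(K)},\qquad e^{\Lambda^\star(x)}\le(2e\omega)^{n}e^{T(K)}
\]
fails on at most a fraction $1/(2\omega)$ of $K$.

Clearly $\p{x\in K_N}\le Nq(x)$. Conversely, Hayakawa, Lyons and Oberhauser \cite{HLO} proved that $\p{x\in K_N}\ge\frac12$ when $N\ge(3n+1)/q(x)$. With $\lceil\log_2(2\omega)\rceil$ independent groups of that size, the probability of missing $x$ is at most $1/(2\omega)$. The first assertion follows from \eqref{eq:q} by integration over $x$.

For the second, \eqref{eq:maxent} gives $\Lambda_K^\star\le\Lambda_P^\star+\log2$ inside $P$. So $F(t_P+\log2)\ge\frac14$, and \eqref{eq:F} yields $t_K\le t_P+(n+1)\log2$.
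\end{proof}

Here is the plan for Theorem \ref{thm:upper}(b). A random point of a polytope lies in the cone over a random boundary simplex $\sigma$. We first show that the point is deep unless the vertices of $\sigma$ are close to a subspace of small dimension. To rule this out, we compare two bounds on the information needed to describe an ellipsoid which nearly contains $\sigma$. Because the cones do not overlap, a thin ellipsoid must carry much information about $\sigma$. On the other hand, a thin ellipsoid can be described by naming only a few vertices. Section \ref{sec:aux} develops these bounds and Section \ref{sec:proofs} combines them.

\section{Auxiliary results}\label{sec:aux}

\subsection{Isotropic position}

In this section $P$ is an $n$-dimensional polytope whose vertex set $V$ has at most $m$ elements, $X$ is uniform on $P$, and $B$ is the unit Euclidean ball. As $T(P)$ is affine invariant, we assume that $\E X=0$, that $\Cov(X)$ is a multiple of the identity and that $|P|=|B|$. Note that $\log|B|=-\frac n2\log n+O(n)$.

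We use the slicing theorem \cite{KL} in the following form: every log-concave random vector $Z$ with a density on $\R^n$ satisfies
\begin{equation}\label{eq:slicing}
h(Z)\ge\tfrac12\log\det\Cov(Z)-Cn.
\end{equation}
In particular $\Cov(X)\preceq\frac Cn\Id$. A centred convex body with identity covariance lies in $(n+1)B$ (see \cite{KLS}), so $P\subset C_0\sqrt n\,B$ for a constant $C_0\ge1$. We set
\[
L=\tfrac12\log(1+C_0^2n),\qquad b=\log\frac mn .
\]

We also need the standard consequence
\begin{equation}\label{eq:M}
|P+P^\circ|\le C^n|P|.
\end{equation}
Let us recall the argument. By Milman and Pajor \cite{MP}, $A=P\cap(-P)$ has volume at least $2^{-n}|P|$. By Markov's inequality, $A'=P\cap CB$ has volume at least $|P|/2$. Since $A-A'\subset-2P$, some translate of $A'$ meets $A$ in volume at least $|A||A'|/|2P|$. By symmetry and Brunn--Minkowski, $|A\cap(x+CB)|$ is largest at $x=0$. Thus $Q=A\cap B$ has $|Q|\ge c^n|B|$. Now $P$ is covered by $3^n|P|/|Q|$ translates of $Q$, and $Q+P^\circ\subset2Q^\circ$. Santal\'o's inequality for $Q$ gives \eqref{eq:M}.

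\subsection{The simplex of a random point}

Triangulate the boundary of $P$ without new vertices, and identify each $(n-1)$-simplex with its set of $n$ vertices. Let $\sigma\subset V$ be the random simplex for which $X\in\conv(\{0\}\cup\sigma)$, and put
\[
M_0=\Id+\sum_{v\in\sigma}vv^T .
\]

\begin{lemma}\label{lm:reduction}
We have $T(P)\le\frac n2\log n-\frac12\E\log\det M_0+Cn$.
\end{lemma}

\begin{proof}
We first show, by a change of variables in the spirit of Klartag \cite{Kl}, that
\begin{equation}\label{eq:jac}
\E\log\det(\Id+n^{-2}\Sigma_X^{-1})\le Cn.
\end{equation}
The map $\psi(x)=x+n^{-2}\nabla\Lambda^\star(x)$ is injective, and its Jacobian is the determinant in \eqref{eq:jac}. Let $\|\cdot\|_P$ denote the gauge of $P$. For $\theta=\nabla\Lambda^\star(x)$, \eqref{eq:fr} gives $\|\theta\|_{P^\circ}\le n+\|x\|_P\|\theta\|_{P^\circ}$. Hence
\[
\|\psi(x)\|_{P+P^\circ}\le r(x):=\max\Big\{1,\frac1{n(1-\|x\|_P)}\Big\}.
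\]
The density of $1-\|X\|_P$ is at most $n$, so $\E\log r(X)\le1$. The function $g(z)=\max\{1,\|z\|_{P+P^\circ}\}^{-n-1}$ has integral $(n+1)|P+P^\circ|$. By Jensen's inequality and the substitution $z=\psi(x)$,
\[
\E\log\big(g(\psi(X))\det D\psi(X)\big)\le\log\frac{(n+1)|P+P^\circ|}{|P|}.
\]
Since $\E\log g(\psi(X))\ge-n-1$, \eqref{eq:jac} follows from \eqref{eq:M}.

Now fix $x=\sum_{v\in\sigma}\beta_vv$ with $\beta_v>0$ and $\sum\beta_v<1$. Let $t=(t_v)_{v\in\sigma}$ be uniform on $[-\frac12,\frac12]^n$, let $\bar t=\sum\beta_vt_v/\sum\beta_v$, and define
\[
W=\sum_{v\in\sigma}\beta_v(1+t_v-\bar t)\,v .
\]
The coefficients are nonnegative and add up to $\sum\beta_v$, so $W\in P$. Moreover $W=x+Rt$, where $R$ differs by a matrix of rank one from the matrix $R_0$ with columns $\beta_vv$. Let $Y$ have law $\nu_x$ and be independent of $W$. The vector $(Y+W)/2$ is log-concave, lies in $P$ and has mean $x$. By \eqref{eq:maxent} and \eqref{eq:slicing},
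\begin{equation}\label{eq:sum}
\Lambda^\star(x)\le\log|P|-\tfrac12\log\det(\Sigma_x+RR^T)+Cn.
\end{equation}
Since $(\Sigma_x+RR^T)^{-1}\preceq\Sigma_x^{-1}$,
\[
\det(\Sigma_x+RR^T)\ge\frac{\det(\Sigma_x+RR^T+n^{-2}\Id)}{\det(\Id+n^{-2}\Sigma_x^{-1})}\ge\frac{n^{-2n}\det(\Id+n^2RR^T)}{\det(\Id+n^{-2}\Sigma_x^{-1})}.
\]
By interlacing of singular values, followed by the Cauchy--Binet formula,
\[
\det(\Id+n^2RR^T)\ge\frac{\det(\Id+n^2R_0R_0^T)}{1+n^2\|R_0\|_{\mathrm{op}}^2}\ge\frac{\det M_0}{1+C_0^2n^3}\prod_{v\in\sigma}\min\{1,n\beta_v\}^2 .
\]
For $x=X$ and given $\sigma$, each $\beta_v$ has density at most $n$, so $\E\log\min\{1,n\beta_v\}\ge-1$. It remains to take expectations in \eqref{eq:sum} and use \eqref{eq:jac}.
\end{proof}

\subsection{Thin ellipsoids carry information}

For a positive definite matrix $M$ write $|v|_M^2=v^TM^{-1}v$. Let $\mathcal W$ be the set of weight vectors $p\in[0,1]^V$ with $\sum p_v=n$. For $M\succeq\Id$ and $p\in\mathcal W$ define
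\[
u(M)=\frac1{2n}\log\det M,\qquad w_p(M)=L-\frac1{2n}\sum_{v\in V}p_v\log(1+|v|_M^2).
\]
Then $u\ge0$, $0\le w_p\le L$, and $w_p$ is affine in $p$. We write $w_\sigma$ when $p$ is the indicator of $\sigma$. Thus $u$ measures the size of the ellipsoid $M^{1/2}B$, and $w_\sigma$ measures how nearly it contains $\sigma$.

We denote relative entropy by $\KL$ and mutual information by $I$. A discrete random variable is one with countably many values.

\begin{lemma}\label{lm:packing}
Let $Y$ be a discrete random variable, jointly distributed with $\sigma$, and let $M\succeq\Id$ be a function of $Y$. Then
\[
\E\,[w_\sigma(M)-u(M)]\le\frac1nI(\sigma;Y)+\xi,\qquad\text{where }\ \xi=\tfrac12\log(1+b)+C.
\]
\end{lemma}

\begin{proof}
First let $M$ be deterministic. We slide the vertices along their rays, a device also used by Saroglou \cite{Sar}. As $\tau$ runs over the triangulation, the simplices $\conv(\{0\}\cup\{v/|v|_M:v\in\tau\})$ have disjoint interiors. They all lie in the image under $M^{1/2}$ of the symmetric convex hull of at most $m$ unit vectors. By \cite{BF,CP,Gl}, such a hull has volume at most $(C(1+b)/n)^{n/2}|B|$. Adding the volumes and dividing by $|P|=|B|$, we get
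\[
\E\prod_{v\in\sigma}|v|_M^{-1}\le\Big(\frac{C(1+b)}n\Big)^{n/2}\sqrt{\det M}.
\]
Therefore $\E\exp\big(n(w_\sigma(M)-u(M))\big)\le e^{n\xi}$.

For each value of $Y$, apply the inequality $\int f\,\dd\nu\le\KL(\nu\|\mu)+\log\int e^f\dd\mu$, with $\mu$ the law of $\sigma$ and $\nu$ its conditional law. Averaging over $Y$ finishes the proof.
\end{proof}

\subsection{Describing an ellipsoid by a few vertices}

Fix $D>0$ and $\eta\in(0,1)$ with $1/\eta$ an integer. For $p\in\mathcal W$ put
\[
\Phi_D(p)=\sup_{M\succeq\Id}\{w_p(M)-D\,u(M)\}\in[0,L].
\]
We shall nearly attain this supremum using at most about $n/D$ random weighted vertices. The weights come from the grid
\[
\Gamma=\big\{(1+\eta)^{-j}:\ j=0,1,\ldots,\lceil2L/\log(1+\eta)\rceil\big\},
\]
whose cardinality is $J\le2+4L/\eta$. For a finite multiset $S$ of elements of $V\times\Gamma$, let
\[
M(S)=\Id+\frac1\eta\sum_{(v,a)\in S}a\,vv^T .
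\]
Let $\Pi_p$ be the law of the Poisson process on $V\times\Gamma$ with intensity $\eta p_v/(DJ)$ at $(v,a)$.

The next proof combines a regularised form of Tyler's scatter matrix \cite{Ty} with determinantal sampling. The sampling distribution and the identity for its expected inverse come from the work of Derezi\'nski and Warmuth \cite{DW} and of Derezi\'nski, Liang and Mahoney \cite{DLM}.

\begin{lemma}\label{lm:sampling}
For every $p\in\mathcal W$ there is a law $\rho_p$ of a random multiset $S$ such that
\begin{equation}\label{eq:s1}
\E\,[w_p(M(S))-D\,u(M(S))]\ge\Phi_D(p)-\frac3\eta,
\end{equation}
and, for every $p'\in\mathcal W$ whose support contains that of $p$,
\begin{equation}\label{eq:s2}
\frac Dn\,\KL(\rho_p\|\Pi_{p'})\le\frac{1+2\eta}n\sum_vp_v\log\frac{p_v}{p'_v}+3\log J+\frac6\eta .
\end{equation}
\end{lemma}

\begin{proof}
On positive definite matrices, the function
\[
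f(M)=D(\log\det M+\tr M^{-1}-n)+\sum_vp_v\log(1+|v|_M^2)
\]
tends to infinity when an eigenvalue tends to $0$ or $\infty$. Let $M_*$ be a minimiser. Differentiating with respect to $M^{-1}$ gives
\[
M_*=\Id+\frac1D\sum_vp_va_v^*\,vv^T,\qquad a_v^*=\frac1{1+|v|_{M_*}^2}\in[e^{-2L},1].
\]
For $M\succeq\Id$ we have $f(M)=2n\big(L-w_p(M)+Du(M)\big)-D(n-\tr M^{-1})$. The quantity $D(n-\tr M^{-1})$ is nonnegative, and at $M_*$ it equals $\sum p_va_v^*|v|_{M_*}^2\le n$. Hence $w_p(M_*)-Du(M_*)\ge\Phi_D(p)-\frac12$.

Round each $a_v^*$ down to $a_v\in\Gamma$ and let $M=\Id+\frac1D\sum p_va_vvv^T$. Then $(1+\eta)^{-1}M_*\preceq M\preceq M_*$, so
\begin{equation}\label{eq:round}
w_p(M)-D\,u(M)\ge\Phi_D(p)-1,\qquad a_v|v|_M^2\le1+\eta .
\end{equation}

Let $\Pi$ be the law under which each pair $(v,a_v)$ occurs $N_v$ times, the $N_v$ being independent Poisson variables with means $\lambda_v=\eta p_v/D$. No other pairs occur. Put $x_v=(a_v/\eta)^{1/2}M^{-1/2}v$, so that $|x_v|^2\le(1+\eta)/\eta$, and
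\[
G=M^{-1/2}M(S)M^{-1/2}=M^{-1}+\sum_vN_vx_vx_v^T .
\]
Then $\E_\Pi G=\Id$. For fixed $y$, $\det(G+yy^T)$ is affine in each of the independent variables $N_v$. Consequently
\[
\E_\Pi\det(G+yy^T)=\det(\Id+yy^T)=1+|y|^2 .
\]
Taking $y=0$ shows that $\dd\rho_p=\det G\,\dd\Pi$ is a probability measure, and general $y$ gives $\E_{\rho_p}G^{-1}=\Id$. Thus $\E_{\rho_p}|v|_{M(S)}^2=|v|_M^2$, and by Jensen's inequality $\E_{\rho_p}w_p(M(S))\ge w_p(M)$.

A Poisson variable of mean $\lambda$ satisfies $\E[Ng(N)]=\lambda\E g(N+1)$. Hence
\[
\E_{\rho_p}N_v=\lambda_v(1+|x_v|^2)\le(1+2\eta)\frac{p_v}D,
\]
and so
\[
\E_{\rho_p}\log\det G\le\E_{\rho_p}\tr G-n=\sum_v\lambda_v|x_v|^4\le\frac{4n}{\eta D}.
\]
This says that $D\,\E_{\rho_p}u(M(S))\le D\,u(M)+2/\eta$. With \eqref{eq:round}, we obtain \eqref{eq:s1}.

The processes $\Pi$ and $\Pi_{p'}$ have the same total intensity, so
\[
\KL(\rho_p\|\Pi_{p'})=\E_{\rho_p}\log\det G+\sum_v(\E_{\rho_p}N_v)\log\frac{Jp_v}{p_v'}
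\le\frac{4n}{\eta D}+\frac{1+2\eta}D\sum_vp_v\Big(\log J+\log_+\frac{p_v}{p_v'}\Big).
\]
Since $p_v\log(p'_v/p_v)\le p'_v/e$, replacing $\log_+$ by $\log$ changes the last sum by at most $n/e$. This proves \eqref{eq:s2}.
\end{proof}

\subsection{Central lemma}

For a discrete $Y$, let $p^Y\in\mathcal W$ be given by $p^Y_v=\p{v\in\sigma\mid Y}$, and define
\[
i(Y)=b+\frac1n\,\E\sum_vp_v^Y\log p_v^Y .
\]
This measures what $Y$ reveals about a single vertex of $\sigma$. Since $p_v^Y\le1$ and $V$ has at most $m$ elements, $0\le i(Y)\le b$. As $\E[p^{(Y,S)}\mid Y]=p^Y$, for any further discrete variable $S$ we have
\begin{equation}\label{eq:incr}
i(Y,S)-i(Y)=\frac1n\,\E\sum_vp_v^{(Y,S)}\log\frac{p_v^{(Y,S)}}{p_v^Y}.
\end{equation}

The next lemma finds a nearly optimal ellipsoid for $\sigma$ whose cost in information is controlled by the \emph{increase} of $i$. Costs at different values of $D$ can then be added up. The pigeonhole step resembles correlation rounding \cite{RT}.

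\begin{lemma}\label{lm:central}
Let $Y$ be discrete. On an extension of the probability space there is a random multiset $S$ such that
\begin{align}
\E\,[w_\sigma(M(S))-D\,u(M(S))]&\ge\E\,\Phi_D(\sigma)-\frac3{\eta^2},\label{eq:c1}\\
\frac Dn\,I(\sigma;S\mid Y)&\le i(Y,S)-i(Y)+3\eta b+3\log J+\frac6\eta .\label{eq:c2}
\end{align}
\end{lemma}

\begin{proof}
Start with $S_0=\sigma$. Having defined $S_t$, put $p_t=p^{(Y,S_t)}$ and draw $S_{t+1}$ from $\rho_{p_t}$, using fresh randomness. Consider
\[
A_{t+1}=\E\,[w_\sigma(M(S_{t+1}))-D\,u(M(S_{t+1}))].
\]
Given $(Y,S_t)$, the variables $\sigma$ and $S_{t+1}$ are independent. As $w_p$ is affine in $p$, we may replace $w_\sigma$ by $w_{p_t}$ in $A_{t+1}$. Conditioning on $(Y,S_{t+1})$ instead, we may replace it by $w_{p_{t+1}}$. By \eqref{eq:s1},
\[
\E\,\Phi_D(p_{t+1})\ge A_{t+1}\ge\E\,\Phi_D(p_t)-\frac3\eta .
\]
Hence each of $S_1,\ldots,S_{1/\eta}$ satisfies \eqref{eq:c1}.

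The numbers $i(Y,S_t)$ lie in $[0,b]$, so for some $t<1/\eta$ we have $i(Y,S_t)\le i(Y,S_{t+1})+\eta b$. We take $S=S_{t+1}$. By data processing, and because $\Pi_{p^Y}$ depends only on $Y$,
\[
I(\sigma;S\mid Y)\le I(S_t;S_{t+1}\mid Y)\le\E\,\KL(\rho_{p_t}\|\Pi_{p^Y}).
\]
By \eqref{eq:s2} and \eqref{eq:incr}, the right-hand side multiplied by $D/n$ is at most
\[
(1+2\eta)\big(i(Y,S_t)-i(Y)\big)+3\log J+\frac6\eta .
\]
This gives \eqref{eq:c2}.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:upper}}

By Lemma \ref{lm:window}, it is enough to bound $T(P)$ for a polytope $P$ as in Section \ref{sec:aux}. With $u_0=\E u(M_0)$, Lemma \ref{lm:reduction} reads
\[
\frac1nT(P)\le\frac12\log n-u_0+C.
\]

(a) A simplex $\tau$ of the triangulation has probability $|\det\tau|/(n!\,|P|)$. Hence
\[
nu_0\ge\E\log|\det\sigma|=\log(n!\,|B|)-H(\sigma)\ge\frac n2\log n-H(\sigma)-Cn,
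\]
where $H$ is Shannon entropy. By the upper bound theorem for simplicial spheres \cite{McM,St}, there are at most $2\binom m{\lfloor n/2\rfloor}\le(Cm/n)^{n/2}$ simplices. So $T(P)\le\frac n2\log\frac mn+Cn$, as required.

\medskip
(b) If $\log m>\log^3n$, then $\Delta(n,m)\le1$ for large $n$, and $u_0\ge0$ suffices. Assume from now on that $\log m\le\log^3n$. Since $L\ge\frac12\log n$, it is enough to prove that
\begin{equation}\label{eq:goal}
u_0\ge(1-\varepsilon)\frac{L^2}{L+b}.
\end{equation}
Fix an integer $s\ge2$ and put
\[
\ell=s^2,\qquad\eta=s^{-3},\qquad\zeta=\frac3{\eta^2},\qquad\alpha=\frac{L+b}{sL}.
\]
All $o(\cdot)$ terms below refer to $n\to\infty$ with $s$ fixed, and are uniform in $m$ and $P$. In particular, $\xi$, $\log J$ and $\zeta$ are $o(L)$.

Let $Y_{\ell+1}$ be constant. For $k=\ell,\ell-1,\ldots,1$ in turn, apply Lemma \ref{lm:central} with $Y=Y_{k+1}$ and $D=k\alpha$. With the resulting $S$, set $Y_k=(Y_{k+1},S)$ and $M_k=M(S)$. Put also $M_{\ell+1}=\Id$, and write
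\[
u_k=\E u(M_k),\qquad w_k=\E w_\sigma(M_k),\qquad I_k=\frac1nI(\sigma;Y_k).
\]
Then $u_{\ell+1}=I_{\ell+1}=0$. For $v\in\sigma$ we have $|v|_{M_0}\le1$, so $w_0\ge L-1$. By \eqref{eq:c1} and the definition of $\Phi_D$,
\begin{equation}\label{eq:compare}
w_k-k\alpha u_k\ge w_j-k\alpha u_j-\zeta,\qquad1\le k\le\ell,\quad0\le j\le\ell+1 .
\end{equation}

We first bound $\sum w_k$. By the chain rule, the left-hand side of \eqref{eq:c2} at step $k$ is $k\alpha(I_k-I_{k+1})$. The increments of $i$ add up to at most $b$, so
\[
\alpha\sum_{k=1}^\ell I_k=\sum_{k=1}^\ell k\alpha(I_k-I_{k+1})\le b+\frac{3b}s+o(L).
\]
Similarly, \eqref{eq:compare} with $j=k+1$ gives
\[
\alpha\sum_{k=1}^\ell u_k=\sum_{k=1}^\ell k\alpha(u_k-u_{k+1})\le w_1-w_{\ell+1}+\ell\zeta\le L+o(L).
\]
Lemma \ref{lm:packing} says that $w_k\le I_k+u_k+\xi$, and we have $\alpha\ell\xi=o(L+b)$. Thus $\alpha\sum_{k=1}^\ell w_k\le(1+\frac4s)(L+b)$ for large $n$, that is,
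\begin{equation}\label{eq:sumw}
\sum_{k=1}^\ell w_k\le(s+4)L .
\end{equation}

Next, \eqref{eq:compare} with $j=k-1$ gives $\alpha(u_{k-1}-u_k)\ge(w_{k-1}-w_k-\zeta)/k$. Summing over $k$ and using $u_\ell\ge0$,
\[
\alpha u_0\ge w_0-\sum_{k=1}^{\ell-1}\frac{w_k}{k(k+1)}-\frac{w_\ell}\ell-\ell\zeta .
\]
The coefficients $\frac1{k(k+1)}$ decrease and $0\le w_k\le L$. By \eqref{eq:sumw}, the sum above is therefore at most $L\sum_{k=1}^{s+4}\frac1{k(k+1)}=L-\frac L{s+5}$. It follows that $\alpha u_0\ge\frac L{s+5}-\frac L{s^2}-o(L)$, or
\[
u_0\ge\Big(\frac s{s+5}-\frac1s-o(1)\Big)\frac{L^2}{L+b}.
\]
Choosing first $s$ and then $n$ large in terms of $\varepsilon$ proves \eqref{eq:goal}. $\square$

\subsection{Proof of Theorem \ref{thm:lower}}

Let $A=\min\{\sqrt n,(m/n)^{1/(d-1)}\}$. By Lemma \ref{lm:window}, we need a symmetric polytope $K$ with at most $m$ vertices and
\begin{equation}\label{eq:lowgoal}
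T(K)\ge n\Big(1-\frac1d\Big)\log A-Cn .
\end{equation}
If $A\le12$, the cross-polytope will do, because $T\ge0$. Otherwise let $r=12/A<1$.

Write $\R^n=\R^{d_1}\oplus\cdots\oplus\R^{d_k}$ with $k=\lceil n/d\rceil$ and $1\le d_j\le d$. Comparing volumes in a spherical shell shows that a maximal $r$-separated subset of the unit sphere of $\R^{d_j}$ has at most $2d_j(3/r)^{d_j-1}$ points. Its convex hull contains the centred ball of radius $1-r^2/2$. Let $K$ be the convex hull of these $k$ sets and their negatives. It has at most $4n(A/4)^{d-1}\le m$ vertices, and
\[
(1-r^2/2)\,Z\subset K\subset Z,\qquad\text{where }\ Z=\Big\{(x_1,\ldots,x_k):\ \sum_j|x_j|\le1\Big\}.
\]
In particular $|K|\ge2^{-n}|Z|$.

Fix an interior point $x$ of $K$ with all blocks $x_j\ne0$, and put $\delta(x)=1-\sum|x_j|>0$. Let $Y\in K$ be a random vector with a density and with mean $x$. Decompose $Y_j=s_jx_j/|x_j|+z_j$ with $z_j\perp x_j$. Then
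\[
\E\sum_j(|Y_j|-s_j)\le\delta(x),\qquad|z_j|^2\le2|Y_j|\,(|Y_j|-s_j).
\]
By the Cauchy--Schwarz inequality, $\E\sum|z_j|\le\sqrt{2\delta(x)}$. Let $Y'$ be obtained from $Y$ by multiplying every $z_j$ by $\delta(x)^{-1/2}$. Then $\E\|Y'\|_Z\le1+\sqrt2\le3$, and so
\[
h(Y)+\frac{n-k}2\log\frac1{\delta(x)}=h(Y')\le\log\int e^{-n\|y\|_Z}\dd y+3n\le\log|Z|+3n .
\]
By \eqref{eq:maxent}, $\Lambda_K^\star(x)\ge\frac{n-k}2\log\frac1{\delta(x)}-4n$.

Finally, $\delta(x)\le r^2/2+1-\|x\|_K$. For $X$ uniform on $K$ this gives $\E\delta(X)\le r^2/2+\frac1{n+1}\le r^2$. Jensen's inequality yields $T(K)\ge(n-k)\log\frac1r-4n$, which implies \eqref{eq:lowgoal}. $\square$

\subsection{Proof of Corollary \ref{cor}}

We use both theorems with $\omega=3$. Part (i) follows from Theorem \ref{thm:upper}(a) and Theorem \ref{thm:lower} with $d=2$; for $m<2n$ the lower bound is trivial.

In (ii), $\Delta(n,m)=\big(\frac1{2(2a-1)}+o(1)\big)\log n$ and $\frac12-\frac1{2(2a-1)}=\frac{a-1}{2a-1}$. Theorem \ref{thm:lower} with $d=2a-1$ gives the same exponent.

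In (iii), $\Delta(n,m)=(1+o(1))\frac{\log^2n}{4\log m}$, which gives the upper bound. For the lower bound take $d=\min\{n,\lfloor\log(m^2/n)/\log n\rfloor\}$. Then $n^{(d-1)/2}\le m/n$, so
\[
\frac1n\log N(n,m)\ge\frac12\log n-\frac{\log n}{2d}-C.
\]
Here $\frac{\log n}{2d}$ is $(1+o(1))\Delta(n,m)$ if $d<n$, and is bounded if $d=n$. $\square$

\section{Final remarks}

\begin{remark}\label{rem:gap}
For $m=n^a$ with any fixed $a\ge3/2$, our theorems give
\[
\max_{d\ge2}\frac{\min\{a-1,(d-1)/2\}}d-o(1)\le\frac{\log N(n,m)}{n\log n}\le\frac{a-1}{2a-1}+o(1).
\]
The two sides differ when $2a$ is not an integer. For $a=7/4$ they are $1/4$ and $3/10$. The upper bound is the value which blocks of dimension $2a-1$ would give, and its proof does not use that dimensions are integers. We do not know the true exponent in these cases.
\end{remark}

\begin{remark}
Theorem \ref{thm:upper} also locates thresholds for bodies which are not polytopes. Fix $d\ge2$ and let $Z$ be the $\ell_1$-sum of $n/d$ Euclidean balls of dimension $d$. With $r=n^{-1/2}$, the polytope from the proof of Theorem \ref{thm:lower} has $O(n^{(d+1)/2})$ vertices and at least half the volume of $Z$. The entropy estimate in that proof also applies to $Z$ itself. Hence $N(Z)=n^{(\frac{d-1}{2d}+o(1))n}$. In particular, the unit ball of complex $\ell_1$ of real dimension $n$ needs $n^{(1/4+o(1))n}$ points, whereas exponentially many suffice for real $\ell_1$.
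\end{remark}

\begin{remark}
All our estimates allow a factor $C^n$. They therefore say nothing about the best base of the exponential when $m$ is proportional to $n$, or about the best constant in the lower bound $N(K)\ge e^{cn}$ of \cite{CTV,BGP1}.
\end{remark}

\end{document}
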